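\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ea}{\varepsilon_a}
\newcommand{\er}{\varepsilon_r}
\newcommand{\hmu}{\widehat{\mu}}

\begin{document}

\title{\bf A Short Proof of a Sample Size Formula for Means of Bounded Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Chen's sample size formula for estimating the mean of a bounded variable to within an absolute or a relative margin. One Chernoff parameter, independent of the unknown mean, serves for both tails and both margins. The reason is an elementary comparison between two Bernoulli variances.
\end{abstract}

\section{Sample Size Formula for a Mixed Error Criterion}

Consider observations $X_1,X_2,\ldots$ with an unknown common mean $\mu\in(0,1)$. Write $\F_k$ for the $\sigma$-algebra generated by $X_1,\ldots,X_k$, with $\F_0$ trivial. The observations may be dependent. All we require is that
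\begin{equation}\label{model}
0\le X_k\le 1
\quad\text{and}\quad
\E[X_k\mid\F_{k-1}]=\mu
\qquad\text{almost surely, for each } k\ge1 .
\end{equation}
The question is how large $n$ should be for the average
\[
\hmu=\frac1n\sum_{k=1}^n X_k
\]
to meet, with prescribed confidence, at least one of an absolute margin $\ea$ and a relative margin $\er$. The main theorem of Chen \cite[Theorem 1]{Chen} gives the following answer.

\begin{theorem}\label{main}
Suppose that \eqref{model} holds and that $\delta,\ea,\er\in(0,1)$ satisfy $\frac{\ea}{\er}+\ea\le\frac12$. If
\begin{equation}\label{size}
n>\frac{\er\ln\frac2\delta}
{(\ea+\ea\er)\ln(1+\er)+(\er-\ea-\ea\er)\ln\left(1-\frac{\ea\er}{\er-\ea}\right)},
\end{equation}
then, whatever the value of $\mu\in(0,1)$,
\begin{equation}\label{cover}
\Pr\left\{|\hmu-\mu|<\ea\ \text{ or }\ \left|\frac{\hmu-\mu}{\mu}\right|<\er\right\}>1-\delta .
\end{equation}
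\end{theorem}

The proof in \cite{Chen}, the only earlier one known to us, starts from Hoeffding's inequality \cite{Hoeffding}, in which the Chernoff parameter has already been optimized for each mean and each tail. It then has to compare the resulting exponents. This takes three calculus lemmas (monotonicity under an absolute margin, monotonicity under a relative margin, and a comparison of the two tails), two further lemmas with three cases each to handle the ends of $[0,1]$, and a final division according to the size of $\mu$. The Poisson analogue in \cite{Poisson} is proved along the same lines.

We instead fix the Chernoff parameter once, at its optimal value for the upper tail when $\mu=\ea/\er$. The single inequality of Lemma \ref{compare} below then replaces those five lemmas, and no boundary cases arise. Hoeffding's inequality is not assumed either.

The tools are classical. Lemma \ref{markov} is Chernoff's method \cite{Chernoff} combined with Hoeffding's convexity bound \cite{Hoeffding}. Writing the second derivative of a cumulant generating function as a Bernoulli variance also comes from \cite{Hoeffding}, where that variance is bounded by $\frac14$. Our step is to bound it by a multiple of the corresponding variance at the mean $\ea/\er$, which preserves the exact constant in \eqref{size}.

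\section{Proof of Theorem \ref{main}}

For $\theta\in(0,1)$ and real $t$, put
\[
K_\theta(t)=\ln(1-\theta+\theta e^t)-\theta t,
\qquad
m_\theta(t)=\frac{\theta e^t}{1+\theta(e^t-1)} .
\]
Since $1/m_\theta(t)=1+(1/\theta-1)e^{-t}$, the quantity $m_\theta(t)$ lies in $(0,1)$ and increases strictly with both $\theta$ and $t$. Differentiating in $t$ gives
\begin{equation}\label{deriv}
K_\theta'=m_\theta-\theta,
\qquad
K_\theta''=m_\theta(1-m_\theta),
\qquad
K_\theta(0)=K_\theta'(0)=0 .
\end{equation}

The first lemma is the standard exponential bound, included for completeness.

\begin{lemma}\label{markov}
Under \eqref{model}, for all real $s$ and $u$,
\[
\Pr\{s(\hmu-\mu)\ge u\}\le\exp\bigl(-n[u-K_\mu(s)]\bigr).
\]
\end{lemma}

\begin{proof}
Convexity gives $e^{sX_k}\le 1-X_k+X_ke^s$, so $\E[e^{s(X_k-\mu)}\mid\F_{k-1}]\le e^{K_\mu(s)}$. Conditioning successively on $\F_{n-1},\ldots,\F_0$ yields $\E[e^{ns(\hmu-\mu)}]\le e^{nK_\mu(s)}$. Now apply Markov's inequality.
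\end{proof}

The second lemma compares an arbitrary mean $\mu$ with a reference mean $p$.

\begin{lemma}\label{compare}
Let $p,\mu\in(0,1)$ and $c=\max\{1,\mu/p\}$. If $\lambda>0$ and $m_p(\lambda)\le\frac12$, then, for either sign,
\[
K_\mu(\pm\lambda)\le c\,K_p(\lambda).
\]
\end{lemma}

\begin{proof}
Fix the sign. For $t\in[0,\lambda]$, let $x=m_\mu(\pm t)$ and $y=m_p(t)$, so that $y\le\frac12$. Because $cp=\max\{p,\mu\}<1$, the monotonicity of $m$ gives
\[
x\le m_{cp}(t)=\frac{cp\,e^t}{1+cp(e^t-1)}\le\frac{cp\,e^t}{1+p(e^t-1)}=cy .
\]
It follows that
\begin{equation}\label{var}
x(1-x)\le c\,y(1-y).
\end{equation}
Indeed, if $x\le y$, then $x(1-x)\le y(1-y)$ because $y\le\frac12$. If $x>y$, multiply $x\le cy$ by $1-x<1-y$.

By \eqref{deriv} and \eqref{var}, the function $f(t)=cK_p(t)-K_\mu(\pm t)$ satisfies $f''\ge0$ on $[0,\lambda]$ and $f(0)=f'(0)=0$. Hence $f(\lambda)\ge0$.
\end{proof}

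To deduce the theorem, take
\[
p=\frac{\ea}{\er},\qquad
q=p+\ea\le\frac12,\qquad
\lambda=\ln\frac{q(1-p)}{p(1-q)}>0 .
\]
Then $1-p+pe^\lambda=\frac{1-p}{1-q}$. Consequently $m_p(\lambda)=q\le\frac12$ and
\[
D:=\lambda\ea-K_p(\lambda)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}.
\]
Here $D>0$, since $K_p'<q-p=\ea$ on $[0,\lambda)$. Substituting $q/p=1+\er$ and $\frac{1-q}{1-p}=1-\frac{\ea\er}{\er-\ea}$ shows that the denominator in \eqref{size} is $\er D$. Thus \eqref{size} says exactly that $2e^{-nD}<\delta$.

Let $c=\max\{1,\mu/p\}$, so that $\max\{\ea,\er\mu\}=c\ea$. Lemma \ref{markov} with $s=\pm\lambda$ and $u=\lambda c\ea$, followed by Lemma \ref{compare}, gives
\[
\Pr\{\pm(\hmu-\mu)\ge c\ea\}
\le\exp\bigl(-n[\lambda c\ea-K_\mu(\pm\lambda)]\bigr)
\le e^{-ncD}.
\]
Adding the two tails, we obtain
\begin{equation}\label{final}
\Pr\bigl\{|\hmu-\mu|\ge\max\{\ea,\er\mu\}\bigr\}\le 2e^{-ncD}\le 2e^{-nD}<\delta .
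\end{equation}
The event in \eqref{final} is the complement of the event in \eqref{cover}, so Theorem \ref{main} follows. \qed

\bigskip

The argument yields slightly more than was stated. It never uses $\er<1$, and for $\mu>\ea/\er$ the first inequality in \eqref{final} improves the exponent $nD$ by the factor $c=\mu\er/\ea$.

\end{document}
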